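\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb,mathtools}
\usepackage{fullpage}
\usepackage{hyperref}

\DeclareMathOperator{\kl}{KL}
\DeclareMathOperator{\poly}{poly}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Neyman--Pearson Lemma for Restricted Discriminators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To decide which of two distributions produced a batch of independent samples, it is optimal to score each sample by its log-likelihood ratio and add up the scores. A network or circuit of bounded size may be unable to compute this ratio, and it might then gain by examining the samples jointly. Known results bound the gain only up to an additive term that is inverse polynomial in the size, so they say nothing once the errors are exponentially small.

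We show that adding up scores remains essentially optimal at these error levels. For any class of discriminators on $m$ samples, there is one score whose sum matches both error probabilities of every discriminator in the class, up to a factor $1+\delta$ and an additive term $\eta$. The score makes $O(m\delta^{-2}\log(1/\eta))$ calls to the class, and the dependence on $m$ and $\eta$ is optimal for black-box reductions. It follows that the Stein exponent of polynomial-size tests is a single-sample restricted KL-divergence, and that it obeys a strong converse. The same construction gives an adaptive composition theorem for capacity bounded differential privacy.
\end{abstract}

\section{Introduction}

Many procedures in machine learning use a discriminator to decide whether a batch of samples came from a distribution $P$ or from a distribution $Q$. Two designs are common. The first applies a critic to each sample and adds up the results, as in classifier two-sample tests \cite{LO17}. The second feeds the whole batch to one network, as in packed discriminators \cite{LKFO18}. If there is no limit on complexity, the Neyman--Pearson lemma says that the first design loses nothing, because the log-likelihood ratio of a batch is a sum over its samples.

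Real discriminators have bounded size, and the likelihood ratio of images or text may be far too complex for them. The lemma then no longer applies. Can a small discriminator that sees the whole batch have much smaller errors than every small additive one? Marcussen, Putterman and Vadhan \cite{MPV25} show that an additive test can come within $\eta$ of the total error of a batch discriminator, at the price of a factor $\poly(m/\eta)$ in size. Errors, however, typically decay exponentially with the number $m$ of samples, and there this price is exponential. The question has thus remained open in the regime of error exponents. In particular, the best exponent of efficient tests, known as the computational relative entropy, has only been characterized by an optimization over many samples at once \cite{MRR+25}.

In this paper, we answer the question for every pair of distributions. We construct one critic whose additive tests match both errors of every discriminator in a given class, up to a factor $1+\delta$ and an additive term $\eta$. The overhead is linear in $m$ and in $\log(1/\eta)$, and we prove that no black-box construction does better in these parameters. The proof uses martingale boosting \cite{LS05} with a stopping tolerance that grows with depth. When the density ratio is bounded, a suitable critic can also be learned from polynomially many samples.

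Two consequences follow. First, the Stein, Chernoff and Hoeffding exponents of polynomial-size tests have single-sample formulas. The Stein exponent is the restricted Donsker--Varadhan objective used in neural divergence estimation \cite{BBR+18}, and it does not depend on the error allowed under $P$. Second, we obtain an adaptive composition theorem for capacity bounded differential privacy, which addresses a question left open in \cite{CIM19}.

\section{Preliminaries}

Let $P$ and $Q$ be distributions on a finite set $\Omega$, which may be exponentially large. A {\em test} on $m$ samples is a possibly randomized function $T:\Omega^m\to\{0,1\}$, where the output $1$ stands for $P$. Its errors are
\begin{align*}
\alpha(T)=\Pr_{\bx\sim P^m}[T(\bx)=0],\qquad \beta(T)=\Pr_{\bx\sim Q^m}[T(\bx)=1].
\end{align*}
The notation $O(\cdot)$ hides absolute constants only.

\subsection{Background: Additive Tests and Error Exponents}

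\paragraph{Additive Tests.} A {\em critic} is a function $h:\Omega\to\bbR$. An {\em additive test} based on $h$ outputs $1$ if $\sum_i h(x_i)$ is above a threshold, outputs $0$ if it is below, and flips a coin of fixed bias in case of equality. By the Neyman--Pearson lemma, every test is dominated by an additive test based on $\ln(P/Q)$.

\paragraph{Error Exponents.} Stein's lemma says that for fixed $\alpha\in(0,1)$ the smallest $\beta$ is $\exp(-m\kl(P\|Q)+o(m))$ \cite{CT06}. That the exponent does not depend on $\alpha$ is called the {\em strong converse}. The Donsker--Varadhan formula expresses the exponent through critics:
\begin{align}
\kl(P\|Q)=\sup_h V(h),\qquad\text{where } V(h)=\bbE_P[h]-\ln\bbE_Q[e^h].\label{eq:dv}
\end{align}
Taking the supremum over a subclass of critics gives a {\em restricted KL-divergence}.

\subsection{Restricted Discriminators}

Let $H$ be a class of functions from $\Omega$ to $\{0,1\}$ that is closed under $f\mapsto 1-f$. For distributions $\mu$ and $\nu$ on $\Omega$, let
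\begin{align*}
d_H(\mu,\nu)=\max_{f\in H}\,\bbE_\mu[f]-\bbE_\nu[f].
\end{align*}

\begin{definition}[$H$-test]
A test $T$ is an {\em $H$-test} if, whenever its coins and any $m-1$ of its arguments are fixed, the resulting function of the remaining argument belongs to $H$.
\end{definition}

The definition allows arbitrary interactions between samples. A circuit of size $s$ on the whole batch is an $H$-test when $H$ consists of the circuits of size $s$ and their complements. The same holds for thresholded neural networks, since fixed inputs can be absorbed into the biases. We may also let $H$ consist of the restrictions of one given test and their complements.

\subsection{Branching Programs}

Our critics combine members of $H$ in the following way.

\begin{definition}[$H$-program]
An {\em $H$-program} is a rooted directed acyclic graph in which every internal node carries a function $f\in H$ and two outgoing edges, marked $0$ and $1$. An input $x$ starts at the root and follows the edge marked $f(x)$ until it reaches a sink. The inputs that reach a given sink form a {\em cell}. The program has {\em complexity} $L$ if its depth is at most $L$ and it has at most $L^4$ nodes. It {\em computes} every critic that is constant on its cells.
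\end{definition}

For a cell $v$, we write $P_v$ and $Q_v$ for $P$ and $Q$ conditioned on $v$.

\section{Main Result}

\subsection{General Result}

Our main theorem makes no assumption on $P$, $Q$ or $H$.

\begin{theorem}\label{thm:main}
Let $m\ge1$, $\delta\in(0,1]$ and $\eta\in(0,1/2]$. There is an $H$-program of complexity
\begin{align*}
L=O\left(\frac{m}{\delta^2}\ln\frac1\eta\right)
\end{align*}
that computes an integer-valued critic $h$, with $|h|=O(L^2)$, such that the following holds. For every $H$-test $T$ on $m$ samples, some additive test $T'$ on $m$ samples based on $h$ satisfies
\begin{align*}
\alpha(T')\le(1+\delta)\,\alpha(T)+\eta\qquad\text{and}\qquad\beta(T')\le(1+\delta)\,\beta(T)+\eta.
\end{align*}
The coin of $T'$ uses $O(\log(1/\eta))$ fair random bits.
\end{theorem}

Only the threshold and the coin depend on $T$, as in the classical lemma. If $H$ consists of circuits of size $s$, then $h$ has circuit size $s\cdot\poly(L)$. For $m$, $s$ and $1/\delta$ polynomial in a parameter $n$, we can therefore take $\eta=2^{-\poly(n)}$ and still have an additive test of polynomial size. Table~\ref{table:cmp} compares this with what was known.

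\begin{table}[t]
\caption{Replacing a discriminator on $m$ samples by an additive test}
\label{table:cmp}
\vspace{1em}
\centering
\begin{tabular}{c|c|c}
 & Errors $\alpha',\beta'$ of the additive test & Calls per sample\\ \hline
\rule{0pt}{3ex}\cite{MPV25} & $\alpha'+\beta'\le\alpha+\beta+\eta$ & $\poly(m/\eta)$\\
\rule{0pt}{3ex}Theorem~\ref{thm:main} & $\alpha'\le(1+\delta)\alpha+\eta$,\quad $\beta'\le(1+\delta)\beta+\eta$ & $O(m\delta^{-2}\log(1/\eta))$\\
\rule{0pt}{3ex}Theorem~\ref{thm:lower} & $\alpha',\beta'\le3\eta$ whenever $\alpha,\beta\le\eta$ & $\Omega(m\log(1/\eta))$
\end{tabular}
\end{table}

The program sends each sample along a walk that drifts up under $P$ and down under $Q$. The walk stops at a node once $H$ can no longer distinguish the two conditional distributions there beyond a tolerance. If the $m$ walks are long in total, their endpoints identify the distribution except with probability $\eta$. If they are short, the tolerances add up to $O(\delta)$, so $T$ learns almost nothing beyond the cells of the samples. In the second case only a few samples can have gone deep. We can therefore raise the tolerance with depth, and this makes the depth linear rather than quadratic in $m$.

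\subsection{Optimality of the Overhead}

A {\em black-box reduction} with $S$ bits of advice and $L$ calls is a pair of algorithms $(A,D)$, which may be randomized and computationally unbounded. Given advice $z\in\{0,1\}^S$ and one sample $x$, the algorithm $A$ evaluates a test $T$ at up to $L$ points of $\Omega^m$ and outputs an arbitrary message. The algorithm $D$ decides from $z$ and the $m$ messages, without calling $T$.

We call the reduction {\em $\eta$-sound} if, for all $P$, $Q$ and deterministic $T$ with both errors at most $\eta$, some advice makes both errors of the resulting test at most $3\eta$. Theorem~\ref{thm:main}, applied with $\delta=1$ to the restrictions of $T$, gives an $\eta$-sound reduction with $L=O(m\ln(1/\eta))$ and $S=\poly(L)\log|\Omega|$. This number of calls cannot be improved.

\begin{theorem}\label{thm:lower}
Let $m\ge2$, $\eta\in(0,1/40)$ and $\Omega=[K]\times\{0,1\}$, where $K$ exceeds a fixed polynomial in $m$, $S$ and $1/\eta$. Every $\eta$-sound reduction with $S$ bits of advice and $L$ calls has
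\begin{align*}
L\ge\frac m8\ln\frac1{40\eta}.
\end{align*}
\end{theorem}

\subsection{Learning the Critic}

The construction behind Theorem~\ref{thm:main} uses the probabilities of very small sets. When the density ratio is bounded, samples suffice, and their number does not depend on how small the errors are.

\begin{theorem}\label{thm:learn}
Suppose $e^{-R}Q\le P\le e^RQ$, and let $\delta,\gamma\in(0,1)$. There is an algorithm that draws $\poly(m,1/\delta,e^R,\ln|H|,\ln(1/\gamma))$ samples from each of $P$ and $Q$ and outputs a critic $h$, computed by an $H$-program of complexity $\poly(m,1/\delta,e^R)$, such that the following holds with probability at least $1-\gamma$. For every $H$-test $T$ on $m$ samples, some additive test $T'$ based on $h$ satisfies $\alpha(T')\le(1+\delta)\alpha(T)$ and $\beta(T')\le(1+\delta)\beta(T)$.
\end{theorem}

The algorithm solves one weighted empirical risk minimization problem over $H$ for each node of the program.

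\subsection{Implication for Error Exponents}

If $|h|\le M$ and $t>0$, then by the inequalities of Hoeffding and Markov the test that accepts when $\sum_ih(x_i)\ge m(\bbE_P[h]-t)$ has
\begin{align}
\alpha\le e^{-mt^2/(2M^2)}\qquad\text{and}\qquad\beta\le e^{-m(V(h)-t)}.\label{eq:achieve}
\end{align}
So the restricted KL-divergence is an achievable exponent. The next theorem is the converse, and it applies even to tests that seldom accept $P$.

\begin{theorem}\label{thm:stein}
Suppose $P\le e^RQ$. Let $T$ be an $H$-test on $m$ samples with $\alpha(T)\le1-\gamma$ and $\beta(T)\le e^{-mr}$, where $\gamma\in(0,1]$ and $r\ge0$. Then an $H$-program of complexity $O(m\gamma^{-2}(mr+\ln(4/\gamma)))$ computes a critic $h$, with values in $[-\ln m,R]$, such that
\begin{align*}
V(h)\ge r-(R+\ln m)\sqrt{\frac{\ln(4/\gamma)}{2m}}-\frac{1+\ln(8/\gamma)}{m}.
\end{align*}
\end{theorem}

For circuits this gives the following corollary, in which each assertion is required for all sufficiently large $n$.

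\begin{corollary}\label{cor:stein}
Let $P_n$ and $Q_n$ be distributions on $\{0,1\}^n$ with $P_n\le e^{\poly(n)}Q_n$. Let $0\le r_n\le\poly(n)$ and $2^{-n}\le\alpha_n\le1-1/\poly(n)$. The following are equivalent.
\begin{itemize}
\item[(i)] For every $c>0$, there are critics $h_n$ of polynomial circuit size and with polynomially bounded values such that $V(h_n)\ge r_n-n^{-c}$.
\item[(ii)] For every $c>0$ and every sufficiently large integer $k$, there are tests of polynomial circuit size on $m=n^k$ samples with $\alpha\le\alpha_n$ and $\beta\le\exp(-m(r_n-n^{-c}))$.
\end{itemize}
\end{corollary}

Condition (i) involves only one sample and does not mention $\alpha_n$. The corollary is thus both a single-sample formula and a strong converse. Its assumption on the ratio holds whenever $P_n\ll Q_n$ and $Q_n$ is generated from polynomially many fair random bits.

A similar statement holds when both errors decay exponentially.

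\begin{theorem}\label{thm:hoeffding}
Suppose $e^{-R}Q\le P\le e^RQ$, let $t=2R/\sqrt m+3/m$, and let $r_0,r_1>t$. Suppose some $H$-test on $m$ samples has $\alpha\le e^{-mr_0}$ and $\beta\le e^{-mr_1}$. Then an $H$-program of complexity $O(m^2(r_0+r_1))$ computes a critic $h$, with $|h|\le2R$, such that for some $\theta\in(0,1)$,
\begin{align*}
\bbE_P\big[e^{-(1-\theta)h}\big]\le e^{-(r_0-t)}\qquad\text{and}\qquad\bbE_Q\big[e^{\theta h}\big]\le e^{-(r_1-t)}.
\end{align*}
\end{theorem}

By Markov's inequality, the sign of $\sum_ih(x_i)$ then attains the exponents $r_0-t$ and $r_1-t$ at every sample size. This covers the Hoeffding trade-off, and $r_0=r_1$ gives the Chernoff exponent.

\subsection{Implication for Capacity Bounded Privacy}

Capacity bounded differential privacy \cite{CIM19} bounds a restricted divergence between the outputs of a mechanism on neighboring datasets. It is shown in \cite{CIM19} that the KL and R\'enyi versions compose non-adaptively against sums of single-round adversaries, and adaptive composition is left open.

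Fix two neighboring datasets and $m$ adaptively chosen mechanisms. Given a history $y_{<t}$, let $P_t$ and $Q_t$ be the two laws of the $t$-th output, and let $\bP$ and $\bQ$ be the two laws of the transcript. For $F:\Omega^m\to[0,1]$, let $F_t(y_{\le t})$ be the expectation of $F$ when the remaining outputs are drawn from $P_{t+1},\dots,P_m$. We call $F$ {\em admissible} if $F_t(y_{<t},\cdot)$ lies in the convex hull of $H$ for all $t$ and $y_{<t}$.

For example, a test is admissible if $H$ contains the circuits large enough to run both the test and the mechanisms. Some condition of this kind is needed, because a later mechanism could ignore the data and publish a function of an earlier output that $H$ cannot compute. Below, $D_a(\mu\|\nu)=\frac1{a-1}\ln\sum\mu^a\nu^{1-a}$ is the R\'enyi divergence of order $a>1$, and $D_1=\kl$.

\begin{theorem}\label{thm:adaptive}
Let $a\ge1$, $\delta\in(0,1]$ and $\epsilon=\epsilon_1+\dots+\epsilon_m$. Put $b=\epsilon+\frac a{a-1}\ln(4/\delta)$ if $a>1$, and $b=4(\epsilon+1)/\delta$ if $a=1$. Suppose that for every $t$, every history and every $H$-program of complexity $512\,mb/\delta^2$, the laws of the cell under $P_t$ and $Q_t$ have $D_a$-divergence at most $\epsilon_t$. Then there is a distribution $\bP'$ on $\Omega^m$ such that
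\begin{align*}
D_a(\bP'\|\bQ)\le\epsilon\qquad\text{and}\qquad\big|\bbE_{\bP}[F]-\bbE_{\bP'}[F]\big|\le\delta\quad\text{for all admissible }F.
\end{align*}
\end{theorem}

The hypothesis is capacity bounded privacy against the critics that these programs compute. To put the conclusion in the same form, we use one direction of the duality of Liu and Chaudhuri \cite{LC18}: for any $f$-divergence and any adversary $g$,
\begin{align*}
\bbE_{\bP}[g]-\bbE_{\bQ}[f^*(g)]\le D_f(\bP'\|\bQ)+\bbE_{\bP}[g]-\bbE_{\bP'}[g].
\end{align*}
Take the $f$ that corresponds to $D_a$, and let $g=c+MF$ with $c\in\bbR$, $M>0$ and $F$ admissible. The objective of $g$ then exceeds the value allowed by the privacy parameter $\sum_t\epsilon_t$ by at most $M\delta$. Thus, for adversaries of bounded range, the parameters add under adaptive composition, up to this slack and a polynomial loss in capacity.

\section{Related Work}

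The closest work is that of Marcussen, Putterman and Vadhan \cite{MPV25}. They partition the domain by multicalibration \cite{HKRR18}, apply a hybrid argument, and test on the cells. This characterizes the advantage of small circuits up to an additive term. Our proof has the same outline. It differs in giving a relative guarantee for each error separately, at an overhead that is logarithmic in $1/\eta$ and optimal. Partitions whose cells make two distributions indistinguishable also appear in \cite{GRSW22}, where they are computed by branching programs, and in \cite{CDV24}.

The walk in our construction is the martingale boosting of Long and Servedio \cite{LS05,LS08}, and stopping at nodes where no progress can be made goes back to \cite{KS05}. The new ingredients are a budget shared by the $m$ samples, a tolerance that grows with the budget used, and a normalization that turns additive indistinguishability on cells into a relative bound on errors.

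Meyer et al.\ \cite{MRR+25} define the computational relative entropy as the Stein exponent of polynomial-size tests, and identify it with a regularized measured divergence; related divergences are studied in \cite{YHK25}. These works include quantum states, whereas our single-sample formula is for classical distributions. The restricted form of \eqref{eq:dv} is the mismatched divergence of \cite{UHM+11}, where it governs tests built from a prescribed class of additive statistics. Theorem~\ref{thm:stein} is a converse for all tests of bounded size.

On the side of architectures, Nachman and Thaler \cite{NT21} compare per-sample and per-batch classifiers, both at the unrestricted optimum and in experiments. Zweig and Bruna \cite{ZB22} show that sum-pooling networks can need exponential width to approximate networks with pairwise interactions. Theorem~\ref{thm:main} indicates that testing between two fixed distributions is different, since one pooled number suffices.

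Finally, Theorem~\ref{thm:adaptive} is a dense model theorem in the sense of \cite{RTTV08}. Such theorems were first applied to computational differential privacy in \cite{MPRV09}.

\section{Conclusion}

We have shown that a bounded discriminator gains essentially nothing from examining independent samples jointly, even at exponentially small error levels. An additive test matches it with $\Theta(m\log(1/\eta))$ calls per sample for constant $\delta$, and the error exponents of efficient tests are therefore single-sample quantities.

For general distributions our result concerns the existence of a small critic; our learning guarantee needs a bounded density ratio. We also do not know whether the dependence on $\delta$ is optimal. Both points deserve further study.

\appendix

\section{Preliminaries for the Proofs}

For a sequence of cells $\bv=(v_1,\dots,v_j)$ and a measure $\mu$ on cells, we write $\mu(\bv)=\prod_i\mu(v_i)$. We use the following standard facts.

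\begin{fact}[Neyman--Pearson]\label{fact:np}
Let $\mu$ and $\nu$ be strictly positive finite measures on a finite set, and let $\psi$ map this set to $[0,1]$. There is a function $\phi$ that equals $1$ where $\mu/\nu$ is above some threshold, $0$ where it is below, and a constant in $[0,1]$ elsewhere, such that $\sum\mu(1-\phi)\le\sum\mu(1-\psi)$ and $\sum\nu\phi\le\sum\nu\psi$.
\end{fact}

\begin{fact}[Hoeffding]\label{fact:hoeffding}
If $Z$ takes values in an interval of length $w$, then $\bbE[e^{t(Z-\bbE Z)}]\le e^{t^2w^2/8}$ for all real $t$. A sum of $m$ independent copies of $Z$ exceeds its mean by $u>0$ or more with probability at most $e^{-2u^2/(mw^2)}$.
\end{fact}

\begin{fact}[hybrid argument]\label{fact:hybrid}
Let $T$ be an $H$-test, and let $\bv$ be a sequence of $m$ cells with $P(\bv),Q(\bv)>0$. Let $\alpha_{\bv}$ and $\beta_{\bv}$ be the errors of $T$ conditioned on $x_i\in v_i$ for all $i$. Then
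\begin{align*}
\alpha_{\bv}+\beta_{\bv}\ge1-\sum_id_H(P_{v_i},Q_{v_i}).
\end{align*}
\end{fact}
\begin{proof}
The two conditional laws are $\bigotimes_iP_{v_i}$ and $\bigotimes_iQ_{v_i}$. Pass from the first to the second one factor at a time. With the coins and the other arguments fixed, $T$ belongs to $H$, so step $i$ lowers the acceptance probability by at most $d_H(P_{v_i},Q_{v_i})$. The total decrease is $1-\alpha_{\bv}-\beta_{\bv}$.
\end{proof}

\begin{fact}\label{fact:bc}
If $\mu$ and $\nu$ are equally likely a priori, then every rule for deciding between them from one draw errs with probability at least $\frac14\left(\sum\sqrt{\mu\nu}\right)^2$.
\end{fact}
\begin{proof}
The least error is $\frac12\sum\min\{\mu,\nu\}$. By the Cauchy--Schwarz inequality,
\begin{align*}
\Big(\sum\sqrt{\mu\nu}\Big)^2\le\sum\min\{\mu,\nu\}\cdot\sum\max\{\mu,\nu\}\le2\sum\min\{\mu,\nu\}.
\end{align*}
\end{proof}

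\begin{fact}[\cite{Mir17,CT06}]\label{fact:renyi}
Let $a\ge1$. If the conditional laws in round $t$ of $\bP'$ and $\bQ$ have $D_a$-divergence at most $\epsilon_t$ for every $t$ and every history, then $D_a(\bP'\|\bQ)\le\epsilon=\sum_t\epsilon_t$. In that case every event $E$ satisfies $\bP'(E)\le(e^\epsilon\bQ(E))^{(a-1)/a}$ if $a>1$, and $\bP'(E)\le(\epsilon+\ln2)/\ln(1/\bQ(E))$ if $a=1$.
\end{fact}

We also need a form of Unruh's presampling technique \cite{Unr07}. A {\em $J$-fixing source} is a random table in which at most $J$ entries are fixed and the others are independent and uniform.

\begin{theorem}[\cite{CDGS18}, Lemma 1]\label{thm:presampling}
Let $O$ be a uniformly random finite table over a finite alphabet, and let $z(O)\in\{0,1\}^S$ be any function of it. For every $\gamma>0$ and integer $J$, there are mixtures $Y_z$ of $J$-fixing sources, one for each $z\in\{0,1\}^S$, with the following property. If an algorithm receives $z(O)$ and reads at most $q<J$ entries, then replacing its table $O$ by $Y_{z(O)}$ changes its acceptance probability by at most $(S+\log_2(1/\gamma))q/J+\gamma$.
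\end{theorem}

\section{Proof of Theorem \ref{thm:main}}

All of our upper bounds rest on the following lemma.

\begin{lemma}\label{lem:key}
Let $m\ge1$, $\kappa\in(0,1]$ and $B\ge1$, and define $\sigma(I)=\kappa\max\{1/m,\,I/B\}$. For any $P$ and $Q$, there is an $H$-program of complexity $L=4mB/\kappa^2$ whose cells $v$ carry numbers $I(v)\ge0$ and $W(v)\in\bbR$ such that
\begin{itemize}
\item[(P1)] if $P(v),Q(v)>0$ and $I(v)\le B$, then $d_H(P_v,Q_v)\le\sigma(I(v))$;
\item[(P2)] $\sum_vP(v)\,e^{I(v)/8-W(v)}\le1$ and $\sum_vQ(v)\,e^{I(v)/8+W(v)}\le1$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $I_0=0$, $\sigma_t=\sigma(I_t)$ and $I_{t+1}=I_t+\sigma_t^2$. Let $t^*$ be the first $t$ with $I_t>B$. Note that $\kappa/m\le\sigma_t\le1$ for $t<t^*$.

\medskip\noindent{\bf Construction.} Nodes are pairs $u=(t,w)$, where $w$ is an integer multiple of $\xi=\kappa^2/(2m^2)$. The root is $(0,0)$. We build the layers in order of $t$, and identify a node with the set of inputs that reach it. The node $u=(t,w)$ is a sink if $t=t^*$, if $P(u)Q(u)=0$, or if $d_H(P_u,Q_u)\le\sigma_t$. A sink gets the labels $I=I_t$ and $W=w$, so (P1) holds.

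At any other node, choose $f\in H$ such that $p=\bbE_{P_u}[f]$ and $q=\bbE_{Q_u}[f]$ satisfy $p-q>\sigma_t$. Send $x$ to $(t+1,w+\Delta(x))$, where $\Delta(x)$ is
\begin{align*}
\sigma_t\left(f(x)-\frac{p+q}2\right)
\end{align*}
rounded to a nearest multiple of $\xi$. The successor depends on $x$ only through $f(x)$.

\medskip\noindent{\bf Proof of (P2).} The rounding error is at most $\xi/2\le\sigma_t^2/4$. Since $p-q>\sigma_t$,
\begin{align*}
\sigma_t(f-p)+\sigma_t^2/4\le\Delta\le\sigma_t(f-q)-\sigma_t^2/4.
\end{align*}
Fact~\ref{fact:hoeffding} therefore gives
\begin{align}
\bbE_{P_u}\big[e^{-\Delta}\big]\le e^{-\sigma_t^2/8}\qquad\text{and}\qquad\bbE_{Q_u}\big[e^{\Delta}\big]\le e^{-\sigma_t^2/8}.\label{eq:step}
\end{align}
Give the node $(t,w)$ the value $e^{I_t/8-w}$. Let $Z_t(x)$ be the value of the node that $x$ occupies after $t$ steps, where an input stays at a sink once it arrives. Then $Z_0=1$, and $Z_t$ is constant on each node $u$ of layer $t$. If $u$ is internal, then $Z_{t+1}=Z_te^{\sigma_t^2/8-\Delta}$ on $u$. Summing \eqref{eq:step} over these nodes gives $\bbE_P[Z_{t+1}]\le\bbE_P[Z_t]$. Hence $\bbE_P[Z_{t^*}]\le1$, which is the first inequality. The second follows in the same way from the values $e^{I_t/8+w}$.

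\medskip\noindent{\bf Complexity.} The depth is at most $t^*$, the number of $t$ with $I_t\le B$. On $[0,B/m]$ the increments of $I_t$ equal $\kappa^2/m^2$, so this interval contains at most $mB/\kappa^2+1$ terms. On $(2^jB/m,2^{j+1}B/m]$ they are at least $4^j\kappa^2/m^2$, so it contains at most $2^{-j}mB/\kappa^2+1$ terms. Summing over $0\le j<\lceil\log_2m\rceil$,
\begin{align*}
t^*\le3mB/\kappa^2+1+\lceil\log_2m\rceil\le L.
\end{align*}
Every node has $|w|\le2L$, and $m/\kappa\le L/4$. A layer thus has at most $4L/\xi+1\le L^3/2+1$ nodes. Since $L\ge4$, there are at most $(L+1)(L^3/2+1)\le L^4$ nodes in all.
\end{proof}

For a sequence of at most $m$ cells, let $I(\bv)=\sum_iI(v_i)$ and $W(\bv)=\sum_iW(v_i)$. The function $\sigma$ was chosen so that
\begin{align}
I(\bv)\le B\quad\Longrightarrow\quad\sum_i\sigma(I(v_i))\le\kappa\sum_i\left(\frac1m+\frac{I(v_i)}B\right)\le2\kappa.\label{eq:budget}
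\end{align}

To prove the theorem, apply Lemma~\ref{lem:key} with $\kappa=\delta/8$ and $B=8\ln(6/\eta)$. By (P2), independence and Markov's inequality, the cells of $m$ samples satisfy
\begin{align}
P^m\big(I(\bv)>B,\ W(\bv)\le0\big)\le\eta/6,\qquad Q^m\big(I(\bv)>B,\ W(\bv)>0\big)\le\eta/6.\label{eq:long}
\end{align}

\paragraph{A test on the cells.} Let $T$ be an $H$-test. Define an acceptance probability $\psi(\bv)$ by the first case that applies:
\begin{align*}
\psi(\bv)=\begin{dcases}
0,&\text{if }P(\bv)=0,\\
1,&\text{if }Q(\bv)=0,\\
1[W(\bv)>0],&\text{if }I(\bv)>B,\\
\beta_{\bv}/(\alpha_{\bv}+\beta_{\bv}),&\text{otherwise.}
\end{dcases}
\end{align*}
The first two cases cause no error, and the third is covered by \eqref{eq:long}. In the last case, Fact~\ref{fact:hybrid}, (P1) and \eqref{eq:budget} give $\alpha_{\bv}+\beta_{\bv}\ge1-\delta/4\ge(1+\delta/3)^{-1}$. Hence $1-\psi(\bv)\le(1+\delta/3)\alpha_{\bv}$ and $\psi(\bv)\le(1+\delta/3)\beta_{\bv}$. Summing over $\bv$,
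\begin{align}
\sum_{\bv}P(\bv)(1-\psi(\bv))\le\Big(1+\frac\delta3\Big)\alpha(T)+\frac\eta6,\qquad\sum_{\bv}Q(\bv)\psi(\bv)\le\Big(1+\frac\delta3\Big)\beta(T)+\frac\eta6.\label{eq:psi}
\end{align}

\paragraph{The critic.} Let $N\le L^4$ be the number of cells, $\zeta=\eta/(12mN)$ and $\rho=(1+\delta/2)^{1/m}$. Let $\tilde P(v)$ be the smallest integer power of $\rho$ that is at least $P(v)+\zeta$, and define $\tilde Q(v)$ in the same way. On the cell $v$, set
\begin{align*}
h=\log_\rho\big(\tilde P(v)/\tilde Q(v)\big).
\end{align*}
This critic is integer-valued, does not depend on $T$, and satisfies $|h|=O((m/\delta)\ln(1/\zeta))=O(L^2)$. We have
\begin{align*}
\sum_{\bv}\tilde P(\bv)(1-\psi(\bv))&\stackrel{(a)}\le\rho^m\Big(\sum_{\bv}P(\bv)(1-\psi(\bv))+(1+N\zeta)^m-1\Big)\\
&\stackrel{(b)}\le\Big(1+\frac\delta2\Big)\Big(\Big(1+\frac\delta3\Big)\alpha(T)+\frac\eta3\Big)\le(1+\delta)\alpha(T)+\frac\eta2.
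\end{align*}
Here (a) holds because $\tilde P\le\rho(P+\zeta)$ and the $m$-fold product of $P+\zeta$ exceeds that of $P$ by a nonnegative measure of mass $(1+N\zeta)^m-1$. Step (b) uses \eqref{eq:psi} and $(1+N\zeta)^m-1\le2mN\zeta=\eta/6$. In the same way, $\sum_{\bv}\tilde Q(\bv)\psi(\bv)\le(1+\delta)\beta(T)+\eta/2$.

By Fact~\ref{fact:np}, both bounds also hold for some threshold rule in $\tilde P(\bv)/\tilde Q(\bv)=\rho^{\sum_ih(x_i)}$. This rule is an additive test based on $h$. Since $P\le\tilde P$ and $Q\le\tilde Q$ on cells, its true errors obey the same bounds. Finally, rounding the bias of its coin to $\lceil\log_2(2/\eta)\rceil$ binary digits changes each error by at most $\eta/2$. \qed

\section{Proof of Theorem \ref{thm:lower}}

We may assume $L\le m/\eta$, since otherwise there is nothing to prove. For $0\le j\le m$, let
\begin{align*}
p_j=\frac{j^2}{j^2+(m-j)^2}=\sin^2\omega_j,\qquad\text{where }\omega_j=\arctan\frac j{m-j}\in[0,\pi/2].
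\end{align*}
The derivative of $\omega_j$ in $j$ is $m/(j^2+(m-j)^2)\le2/m$. Therefore, if $|j-j'|\le1$,
\begin{align}
\sqrt{p_jp_{j'}}+\sqrt{(1-p_j)(1-p_{j'})}=\cos(\omega_j-\omega_{j'})\ge1-2/m^2\ge e^{-4/m^2}.\label{eq:affinity}
\end{align}

\paragraph{A random instance.} Let $M$ be an even integer such that every $Mp_j$ is an integer. Let $O$ be a uniformly random table with entries in $[M]$, indexed by the disjoint union of $[K]$ and $\Omega^m$, and let $\chi(y)=O(y)\bmod2$. Let $P$ be uniform on the points $(y,\chi(y))$, and let $Q$ be uniform on the other points of $\Omega$.

For $\bx=((y_1,b_1),\dots,(y_m,b_m))$, let $T(\bx)=0$ if the $y_i$ are not distinct. Otherwise let
\begin{align*}
T(\bx)=1\big[O(\bx)\le Mp_{j(\bx)}\big],\qquad\text{where }j(\bx)=\big|\{i:b_i=\chi(y_i)\}\big|.
\end{align*}
For every $O$ we have $\beta(T)=0$ and $\alpha(T)\le m^2/K\le\eta$. Soundness therefore provides advice $z(O)$ for which both errors of the reduction are at most $3\eta$.

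\paragraph{Removing the advice.} Consider the following experiment. Draw a uniform bit $\theta$ and independent uniform $y_1,\dots,y_m\in[K]$. Run the reduction on the samples $x_i=(y_i,\chi(y_i)\oplus\theta)$ to guess $\theta$, and report whether it errs. The probability of error is at most $3\eta$. The experiment reads at most $m+mL(m+1)\le q$ entries of $O$, where $q=3m^3/\eta$.

Apply Theorem~\ref{thm:presampling} with $\gamma=\eta/2$ and $J=\lceil2(S+\log_2(2/\eta))q/\eta\rceil$. By averaging, there are a fixed advice string and a $J$-fixing source for which the error is at most $4\eta$. We work with these from now on.

Say that an index of the table {\em mentions} the elements of $[K]$ that occur in it. The run of $A$ on $x_i$ is independent of $y_k$ for $k\ne i$, and its queries mention at most $mL$ elements. Change the experiment so that a query in run $i$ that mentions some $y_k$ with $k\ne i$ is answered by $0$. This raises the error by at most $m^3L/K$, so for large $K$ the error is at most $5\eta$.

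Let $G$ be the event that the $y_i$ are distinct and that no index of a fixed entry mentions any of them. Its probability is at least $1-m^2(J+1)/K$, which is at least $1/2$ for large $K$. All our requirements on $K$ are polynomial in $m$, $S$ and $1/\eta$.

\paragraph{The information in the answers.} On $G$, the bits $\chi(y_i)$ are uniform and independent of $\theta$ and of the rest of the table. Condition on the samples, on the coins of the reduction, and on $\chi(y)$ for all $y\notin\{y_1,\dots,y_m\}$. Then $\theta$ is still uniform, and the decision is a function of the at most $mL$ answers.

Given the earlier answers, each answer is either determined, with the same value for both $\theta$, or is a fresh Bernoulli variable with parameter $p_{j(\bx)}$. In the second case at most one position of the query $\bx$ mentions a sample, so the values of $j(\bx)$ for $\theta=0$ and $\theta=1$ differ by at most one. Apply \eqref{eq:affinity} to the answers from last to first. The two laws $\mu,\nu$ of the sequence of answers then satisfy $\sum\sqrt{\mu\nu}\ge(e^{-4/m^2})^{mL}=e^{-4L/m}$. By Fact~\ref{fact:bc},
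\begin{align*}
5\eta\ge\Pr[G]\cdot\tfrac14e^{-8L/m}\ge\tfrac18e^{-8L/m},
\end{align*}
which is the claim. \qed

\section{Proof of Theorem \ref{thm:learn}}

Let $\Gamma=e^R$ and $s=\delta/(100m\Gamma^2)$. Apply Lemma~\ref{lem:key} to the empirical distributions $\hat P$ and $\hat Q$, with $1$ in place of $m$, $\kappa=s$ and $B=8\ln(1/s)$. Let $N=\poly(1/s)$ be the resulting bound on the number of nodes, and let $\zeta=s^2/N$. On the cell $v$, the algorithm outputs
\begin{align*}
h=\ln\big(\tilde P(v)/\tilde Q(v)\big),\qquad\text{where }\tilde P(v)=\hat P(v)+\zeta,\quad\tilde Q(v)=\hat Q(v)+\zeta.
\end{align*}

Consider all cells of $H$-programs with at most $N$ nodes, together with their intersections with the sets $\{f=1\}$ for $f\in H$. There are $\exp(O(N\ln(N|H|)))$ such sets. By Fact~\ref{fact:hoeffding} and a union bound, $O(\zeta^{-2}(N\ln(N|H|)+\ln(1/\gamma)))$ samples estimate all their masses under $P$ and $Q$ within $\zeta$, with probability at least $1-\gamma$. Assume this event. Then $P\le\tilde P\le P+2\zeta$ and $Q\le\tilde Q\le Q+2\zeta$ on cells.

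\paragraph{Large and small cells.} Call $v$ {\em large} if $I(v)\le B$ and $P(v),Q(v)\ge s/N$, and {\em small} otherwise. For a large cell and $f\in H$, we have $|\bbE_{P_v}[f]-\bbE_{\hat P_v}[f]|\le2\zeta/P(v)\le2s$, and likewise for $Q$. With (P1), every large cell satisfies
\begin{align}
d_H(P_v,Q_v)\le5s,\qquad\tilde P(v)\le(1+2s)P(v),\qquad\tilde Q(v)\le(1+2s)Q(v).\label{eq:large}
\end{align}
By (P2), the cells with $I>B$ and $W\le0$ have total $\hat P$-mass at most $s$, and so total $P$-mass at most $2s$. Similarly, those with $I>B$ and $W>0$ have total $Q$-mass at most $2s$. Over the remaining small cells, $\min\{P(v),Q(v)\}$ sums to at most $s$. Hence $\max\{P(v),Q(v)\}$ sums to at most $5\Gamma s$ over all small cells, and
\begin{align}
\sum_{v\text{ small}}\max\{\tilde P(v),\tilde Q(v)\}\le7\Gamma s,\qquad\sum_{v\text{ large}}\min\{P(v),Q(v)\}\ge\frac{1-5\Gamma s}\Gamma\ge\frac1{2\Gamma}.\label{eq:small}
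\end{align}

\paragraph{Comparing weighted errors.} Fix $\lambda_0,\lambda_1\ge0$. Let $U_j$ be the sum of $\min\{\lambda_0P(\bv),\lambda_1Q(\bv)\}$ over all sequences of $j$ large cells, with $U_0=\min\{\lambda_0,\lambda_1\}$. The second part of \eqref{eq:small} gives $U_j\le2\Gamma U_{j+1}$. For any $H$-test $T$,
\begin{align*}
\sum_{\bv}\min\{\lambda_0\tilde P(\bv),\lambda_1\tilde Q(\bv)\}&\stackrel{(a)}\le\sum_{j=0}^m\binom mj(7\Gamma s)^j(1+2s)^{m-j}U_{m-j}\le(1+16\Gamma^2s)^mU_m\\
&\stackrel{(b)}\le\frac{(1+16\Gamma^2s)^m}{1-5ms}\big(\lambda_0\alpha(T)+\lambda_1\beta(T)\big)\\
&\stackrel{(c)}\le(1+\delta)\big(\lambda_0\alpha(T)+\lambda_1\beta(T)\big).
\end{align*}
Here (a) groups the sequences by the positions of their small cells and uses \eqref{eq:large} and \eqref{eq:small}; (b) is from Fact~\ref{fact:hybrid} and \eqref{eq:large}; and (c) holds because $e^{0.16\delta}/(1-0.05\delta)\le1+\delta$.

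Consider the set of points of $\bbR^2$ that dominate $\big(\sum_{\bv}\tilde P(\bv)(1-\psi(\bv)),\,\sum_{\bv}\tilde Q(\bv)\psi(\bv)\big)$ for some $[0,1]$-valued $\psi$. This set is closed, convex and upward closed. The left side of the display is the minimum over it of the linear functional $(\lambda_0,\lambda_1)$. So no line separates the point $(1+\delta)(\alpha(T),\beta(T))$ from the set, and the point belongs to it. By Fact~\ref{fact:np}, the corresponding $\psi$ can be taken to be an additive test based on $h$. Its true errors are no larger, since $P\le\tilde P$ and $Q\le\tilde Q$. \qed

\section{Proof of Theorem \ref{thm:stein} and Corollary \ref{cor:stein}}

Apply Theorem~\ref{thm:main} with $\delta=\gamma/4$ and $\eta=\gamma e^{-mr}/4$. This gives a program of the stated complexity and a test $T'$ that depends only on its cells, with $\alpha(T')\le1-\gamma/2$ and $\beta(T')\le2e^{-mr}$.

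On a cell with $Q(v)>0$, let $\ell=\ln(P(v)/Q(v))$ and $h=\max\{\ell,-\ln m\}$. The other cells are null under both distributions, and there we set $h=0$. Then $-\ln m\le h\le R$ and $\bbE_Q[e^h]\le1+1/m$. With $\tau=mr-\ln(8/\gamma)$,
\begin{align*}
\frac\gamma2\le1-\alpha(T')\stackrel{(a)}\le P^m\Big(\sum_i\ell(x_i)>\tau\Big)+e^\tau\beta(T')\stackrel{(b)}\le P^m\Big(\sum_ih(x_i)>\tau\Big)+\frac\gamma4,
\end{align*}
where (a) holds because $P(\bv)\le e^\tau Q(\bv)$ whenever the sum is at most $\tau$, and (b) uses $h\ge\ell$. Fact~\ref{fact:hoeffding} now gives
\begin{align*}
m\,\bbE_P[h]\ge\tau-(R+\ln m)\sqrt{m\ln(4/\gamma)/2}.
\end{align*}
Dividing by $m$ and using $\ln\bbE_Q[e^h]\le1/m$ proves the theorem.

For the corollary, first assume (i), and take the critics it gives for $c+1$. Apply \eqref{eq:achieve} with $t=n^{-c-1}$. For every large enough $k$ we get $\alpha\le2^{-n}$ and an exponent of at least $r_n-2n^{-c-1}$, which proves (ii).

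Conversely, assume (ii) with $c+1$. Apply the theorem to the class of circuits no larger than the given tests, and their complements, with $\gamma=1-\alpha_n$ and $r=\max\{0,r_n-n^{-c-1}\}$. Since $R$ and $1/\gamma$ are bounded by fixed polynomials, the loss in the theorem is at most $n^{-c-1}$ when $k$ is large. The program has polynomial complexity. Rounding $h$ to multiples of $2^{-n}$ changes $V(h)$ by at most $2^{1-n}$, which proves (i). \qed

\section{Proof of Theorem \ref{thm:hoeffding}}

Theorem~\ref{thm:main} with $\delta=1$ and $\eta=e^{-m(r_0+r_1)}$ gives a program of the stated complexity and a test $T'$ on its cells with $\alpha(T')\le3e^{-mr_0}$ and $\beta(T')\le3e^{-mr_1}$. The rest is the classical tilting argument \cite{CT06}. Let $p$ and $q$ be the two laws of the cell, discard the null cells, and let $\ell=\ln(p/q)\in[-R,R]$. For $\theta\in[0,1]$, put $Z_\theta=\sum p^\theta q^{1-\theta}$, $\pi_\theta=p^\theta q^{1-\theta}/Z_\theta$ and $\mu_\theta=\bbE_{\pi_\theta}[\ell]$. Then
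\begin{align}
\kl(\pi_\theta\|p)=-(1-\theta)\mu_\theta-\ln Z_\theta,\qquad\kl(\pi_\theta\|q)=\theta\mu_\theta-\ln Z_\theta.\label{eq:tilt}
\end{align}
By Chebyshev's inequality, the event $G=\{|\sum_i\ell(v_i)-m\mu_\theta|\le2R\sqrt m\}$ has probability at least $3/4$ under $\pi_\theta^m$. On $G$,
\begin{align*}
p(\bv)\ge\pi_\theta(\bv)\,e^{-m\kl(\pi_\theta\|p)-2R\sqrt m},\qquad q(\bv)\ge\pi_\theta(\bv)\,e^{-m\kl(\pi_\theta\|q)-2R\sqrt m}.
\end{align*}
One of $G\cap\{T'=0\}$ and $G\cap\{T'=1\}$ has probability at least $3/8$ under $\pi_\theta^m$. Since $\ln8<3$, the first case gives $\kl(\pi_\theta\|p)\ge r_0-t$, and the second gives $\kl(\pi_\theta\|q)\ge r_1-t$.

These two inequalities define closed sets of $\theta$ that cover $[0,1]$. The first set omits $1$ and the second omits $0$, so by connectedness they share a point $\theta\in(0,1)$. For $h=\ell-\mu_\theta$, equation \eqref{eq:tilt} gives $\bbE_P[e^{-(1-\theta)h}]=e^{-\kl(\pi_\theta\|p)}$ and $\bbE_Q[e^{\theta h}]=e^{-\kl(\pi_\theta\|q)}$. \qed

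\section{Proof of Theorem \ref{thm:adaptive}}

For each round and history, apply Lemma~\ref{lem:key} to $(P_t,Q_t)$ with $\kappa=\delta/4$ and $B=8b$. The complexity is $512\,mb/\delta^2$, so the hypothesis applies. In particular, $P_t(v)>0$ implies $Q_t(v)>0$. Let $\bP'$ be the law of the transcript when round $t$ is drawn from
\begin{align*}
P'_t=\sum_{v:\,P_t(v)>0}P_t(v)\,Q_t(\,\cdot\mid v).
\end{align*}
The density of $P'_t$ with respect to $Q_t$ is $P_t(v)/Q_t(v)$ on the cell $v$. Hence $D_a(P'_t\|Q_t)\le\epsilon_t$, and Fact~\ref{fact:renyi} gives $D_a(\bP'\|\bQ)\le\epsilon$.

\paragraph{The budget is rarely exceeded.} Let $v_t$ be the cell of $y_t$ in the program for round $t$. Let $G_t$ be the event $\sum_{i\le t}I(v_i)\le B$, and let $E$ be the complement of $G_m$. The cell has the same law under $P'_t$ as under $P_t$. Applying (P2) round by round and then Markov's inequality,
\begin{align*}
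\bP'\big(E,\ W(\bv)\le0\big)\le e^{-b}\le\delta/4,\qquad\bQ\big(E,\ W(\bv)>0\big)\le e^{-b}.
\end{align*}
By Fact~\ref{fact:renyi} and the choice of $b$, the second event has probability at most $\delta/4$ under $\bP'$. Thus $\bP'(E)\le\delta/2$.

\paragraph{Comparing $\bP'$ with $\bP$.} Let $F$ be admissible, so that $F_0=\bbE_{\bP}[F]$ and $F_m=F$. Fix a history in $G_{t-1}$, and call a cell $v$ {\em allowed} if $v_t=v$ implies $G_t$. Then
\begin{align*}
F_{t-1}=\sum_vP_t(v)\,\bbE_{P_t}[F_t\mid v],\qquad\bbE_{P'_t}[F_t1_{G_t}]=\sum_{v\text{ allowed}}P_t(v)\,\bbE_{Q_t}[F_t\mid v].
\end{align*}
An allowed cell has $I(v)\le B$. By (P1) and admissibility, its two conditional expectations differ by at most $\sigma(I(v))$. Every other cell contributes between $0$ and $P_t(v)$ to the first sum. Let $c_t=\bbE_{\bP'}[\sigma(I(v_t))1_{G_t}]$. Averaging over histories under $\bP'$,
\begin{align*}
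-c_t-\bP'(G_{t-1}\setminus G_t)\le\bbE_{\bP'}\big[F_t1_{G_t}-F_{t-1}1_{G_{t-1}}\big]\le c_t.
\end{align*}
By \eqref{eq:budget}, applied to the rounds in which $G_t$ holds, $\sum_tc_t\le2\kappa=\delta/2$. Summing over $t$ gives
\begin{align*}
-\delta/2-\bP'(E)\le\bbE_{\bP'}[F1_{G_m}]-\bbE_{\bP}[F]\le\delta/2.
\end{align*}
Since $0\le\bbE_{\bP'}[F1_E]\le\bP'(E)\le\delta/2$, we conclude that $|\bbE_{\bP'}[F]-\bbE_{\bP}[F]|\le\delta$. \qed

\end{document}
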